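# Metropolis Diffusion Models Converge in Polynomial Time on Constrained Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models can be confined to a subset of a Riemannian manifold by rejecting every step that leaves it. This Metropolis sampler needs only a membership test. Its existing justification covers the noising process on smooth convex subsets of Euclidean space and says nothing about the generated samples. In this paper, we prove that the sampler generates any data distribution, after early stopping, from an $L^2$-accurate score in a number of steps polynomial in the dimension and the geometric parameters. The constraints may be non-convex and may meet at corners, and the score estimate need only be measurable. We then show that the network rarely has to be called. With non-negative Ricci curvature and a locally convex boundary, $\tilde O(d/\varepsilon^2)$ evaluations give total variation error $\varepsilon$, and negative curvature costs only a quadratic factor. This improves the known bounds even on manifolds without boundary. For Lipschitz networks, we also give guarantees that involve no curvature at all.

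## 1 Introduction

Denoising diffusion models are now used on curved spaces (De Bortoli et al., 2022) and on subsets of these spaces cut out by inequalities, such as joint limits, bond lengths or borders. The natural noising process on such a set is the reflected Brownian motion (Fishman et al., 2023b; Lou and Ermon, 2023). Since reflections are expensive to compute, Fishman et al. (2023a) proposed to take an ordinary geodesic step and discard it if it violates a constraint. They proved that the resulting noising chain converges weakly to the reflected Brownian motion on smooth convex subsets of $\mathbb R^d$.

This leaves open whether the *generative* sampler works, and at what cost, on the curved, cornered and non-convex sets for which it was designed. Without constraints, an $L^2$-accurate score suffices for polynomial-time sampling in $\mathbb R^d$ (S. Chen et al., 2023), with a nearly linear number of score evaluations (Benton et al., 2024). On closed manifolds, Xu et al. (2026) recently obtained a polynomial bound of unspecified degree. They left a better degree, and a logarithmic dependence on the early stopping time, to future work.

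Here, we prove such guarantees for constrained manifolds. Theorem 1 shows that the unmodified Metropolis sampler converges in polynomially many steps, for arbitrary data and an arbitrary $L^2$-accurate score. It covers every bounded connected set defined by finitely many smooth inequalities that satisfy the standard constraint qualification. Theorem 3 shows that reusing each score evaluation over many steps recovers the nearly linear Euclidean bound, up to an explicit factor for negative curvature. Theorem 6 treats re-entrant corners and arbitrary open sets when the network is Lipschitz. To our knowledge, these are the first dimension-polynomial guarantees for a discretised constrained diffusion model on non-convex or curved domains.

## 2 Background

**Constrained manifolds.** Let $\mathcal N$ be a complete smooth Riemannian manifold of dimension $d$, with volume $dx$. Let $\mathcal M\subset\mathcal N$ be non-empty, open, bounded and connected. The main example is
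$$\mathcal M=\{x\in\mathcal N: f_i(x)<0,\ i\in\mathcal I\},\qquad \mathcal I\text{ finite}.\tag{1}$$
We write $\pi$ for the uniform distribution on $\mathcal M$ and $|\cdot|$ for the Hilbert–Schmidt norm of a tensor. We use $\mathrm{TV}(\mu,\nu)=\frac12\int|\mu-\nu|$ and $\mathsf H^2(\mu,\nu)=\int(\sqrt\mu-\sqrt\nu)^2$, so that $\mathrm{TV}^2\le\mathsf H^2\le\mathrm{KL}$. The letter $C$ denotes universal constants.

**Reflected diffusion models.** Let $p_0$ be any probability measure on $\mathcal M$. The reflected Brownian motion started from $p_0$ has a density $p_t$ solving $\partial_tp_t=\frac12\Delta p_t$ with the Neumann condition
$$\textstyle\int_{\mathcal M}\langle\nabla p_t,\nabla\psi\rangle=-\int_{\mathcal M}\psi\,\Delta p_t,\qquad\psi\in H^1(\mathcal M).\tag{2}$$
Its score is $s_t=\nabla\log p_t$. Given a measurable estimate $\hat s_t$, the model runs backwards from time $T$ to an early stopping time $\delta>0$.

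**Metropolis steps.** Fix a step size $\gamma>0$. For $v\in\mathrm T_x\mathcal M$, let $y(x,v)=\exp_xv$ if this point lies in $\mathcal M$, and $y(x,v)=x$ otherwise. The kernel $R_b(x,\cdot)$ is the law of $y(x,v)$ for $v\sim\mathrm N(\gamma b(x),\gamma\,\mathrm{Id})$. The noising kernel is $P=R_0$.

Let $\Theta$ fix each rejected pair $(x,v)$, and send each accepted pair to the endpoint of its geodesic with the final velocity reversed. By Liouville's theorem, the involution $\Theta$ preserves
$$\mathfrak m=dx\otimes\mathrm N(0,\gamma\,\mathrm{Id})(dv).$$
In particular, $P$ is reversible with respect to $dx$.

## 3 Convergence guarantees for Metropolis diffusion models

Section 3.1 explains why the usual arguments do not apply and defines the sampler. Section 3.2 states the main results and outlines their proofs. Section 3.3 treats rough constraints.

### 3.1 Limitations of existing guarantees

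**Girsanov arguments.** Euclidean analyses compare two processes that differ only in their drift. A Metropolis chain stays put with positive probability, which a reflected diffusion never does, so their path laws are far apart. Moreover, the score has no Gaussian representation from which to bound its derivatives.

**Corners.** The acceptance probability can be exponentially small in $d$, as at a vertex of the cube. Arguments based on a uniform lower bound for it cannot give polynomial estimates.

| | Domain | Score evaluations |
|---|---|---|
| Benton et al. (2024) | $\mathbb R^d$ | $\tilde O(d/\varepsilon^2)$ |
| Xu et al. (2026) | closed manifold | $\mathrm{poly}(d,1/\delta)\,T^2/\varepsilon^2$ |
| Fishman et al. (2023a) | smooth convex subset of $\mathbb R^d$ | noising process only, no rate |
| Theorem 3 | constrained manifold | $\tilde O\big(d(1+\Lambda T)^2/\varepsilon^2\big)$ |

*Table 1: Comparison of guarantees. The rate $\Lambda$, defined in (3), measures negative curvature.*

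**The sampler.** Let $t_k=\delta+k\gamma$ with $t_N=T$, and let $\mathcal K\subset\{1,\dots,N\}$ contain $N$.

> **Algorithm 1.** Draw $Y_N\sim\mu$. For $k=N,\dots,1$:
> 1. If $k\in\mathcal K$, set $b\leftarrow\hat s_{t_k}(Y_k)$.
> 2. Draw $v\sim\mathrm N(\gamma b,\gamma\,\mathrm{Id})$ and set $Y_{k-1}=y(Y_k,v)$.
> 3. If the step was accepted, parallel transport $b$ along it.

For $\mathcal K=\{1,\dots,N\}$, step 3 is irrelevant and this is the sampler of Fishman et al. (2023a) with a constant noise schedule. If the evaluation at $k\in\mathcal K$ is used for $\tau_k/\gamma$ steps, the score error is
$$\varepsilon_{\rm sc}^2=\sum_{k\in\mathcal K}\tau_k\|\hat s_{t_k}-s_{t_k}\|^2_{L^2(p_{t_k})}.$$

### 3.2 Relating the Metropolis sampler to the data distribution

Our assumptions H1 and H2 are stated at the end of this section. They fix the unit of length and involve three parameters: the opening $\theta$ of the corners, a lower bound $-K$ on the Ricci curvature, and a lower bound $-\kappa$ on the curvature of the boundary. Set
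$$A^2=\frac d\delta+\frac{d^2}{\theta^4},\qquad\Lambda=K+d\Big(\frac\kappa\theta+\frac{\kappa^2}{\theta^2}\Big),\qquad L=1+\log\frac T\delta+\Lambda T.\tag{3}$$

**Theorem 1.** *Assume H1 and H2, and let $\mathcal K=\{1,\dots,N\}$. For every $p_0$, every $\mu$ and every measurable $\hat s$,*
$$\mathrm{TV}(\mathrm{Law}(Y_0),p_\delta)\le\mathrm{TV}(\mu,p_T)+5\varepsilon_{\rm sc}+C\theta^{-3}T(dA^2)^{5/4}\gamma^{1/4}.$$

**Corollary 2.** *In this setting, let $\mu=\pi$, let $\varepsilon\in(0,1)$, and let $\lambda_1$ be the first non-zero Neumann eigenvalue of $-\Delta$. With*
$$T=\delta+\frac C{\lambda_1}\Big(d\log(2A)+\log\frac{2+\mathrm{vol}\,\mathcal M}\varepsilon\Big),\qquad N\ge\frac{C(TdA^2)^5}{\theta^{12}\varepsilon^4},$$
*the error is at most $5\varepsilon_{\rm sc}+\varepsilon$. Moreover, the Wasserstein distance satisfies $\mathrm W_1(p_\delta,p_0)\le C\delta A$.*

The degree of this polynomial is large. However, almost all steps can be taken without calling the network.

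**Theorem 3.** *Assume H1 and H2. Let $\varepsilon\in(0,1)$, $Q=2d(1+T+1/\delta)/(\theta\varepsilon)$ and $\gamma\le Q^{-C}$. There is an explicit set $\mathcal K$, independent of $p_0$, with*
$$|\mathcal K|\le C\,\frac{dL^2}{\varepsilon^2}\,\log^5\frac{2dL}\varepsilon,$$
*such that for every $p_0$, every $\mu$ and every measurable $\hat s$,*
$$\mathrm{TV}(\mathrm{Law}(Y_0),p_\delta)\le\mathrm{TV}(\mu,p_T)+C\varepsilon_{\rm sc}+\varepsilon .$$

We have $\Lambda=0$ on spheres, flat tori, compact Lie groups with bi-invariant metrics, and their products with polytopes. The count is then $\tilde O(d/\varepsilon^2)$, with polylogarithmic dependence on $T/\delta$. In general, $\Lambda T\le7\theta^{-4}\,dT$, where $dT$ is the mean squared displacement of a free Brownian motion over the noising time.

The proofs never couple the sampler to the reflected process. We show instead that $(p_t)$ nearly solves the evolution equation of the noising chain, and that one sampler step nearly reverses one noising step. A stability lemma adds up these errors. All errors are measured under $p_t$, so the time the chain spends in corners never has to be estimated.

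The analytic input is the following result. Write $\omega(t)=1/t+\Lambda$, $h_t=\Delta p_t/p_t$ and $J(t)=\int p_t|\nabla s_t|^2$.

**Proposition 4.** *Assume H1 and H2. For every $p_0$, every $t>0$ and every integer $q\ge1$:*

*(a) $\|s_t\|^2_{L^{2q}(p_t)}\le Cq^4d\,\omega(t)$.*

*(b) $\int p_th_t^2+\int_t^\infty\!\int p|\nabla h|^2\le Cd\,\omega(t)^2$.*

*(c) $J(t)\le Cd^2\omega(t)^2$ and $\int_\delta^TJ/\omega\le CdL$.*

Theorem 3 also requires that the score change slowly along a trajectory. Itô's formula would produce a boundary term that Proposition 4 does not control. We therefore compare each block of steps with an exactly reversible chain, where the spectral theorem bounds long increments by one-step increments.

**Assumptions on $\mathcal M$.** The first assumption is a quantitative form of having a Lipschitz boundary.

**H1.** There are $\theta\in(0,1]$ and a smooth vector field $V$ on $\mathcal N$, with $|V|\le1$ and $\|\nabla V\|_{\rm op}\le1$, whose flow satisfies $\mathrm{dist}(\Phi_ax,\mathcal N\setminus\mathcal M)\ge\theta a$ for all $x\in\mathcal M$ and $a\in[0,1]$.

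**H2.** Within distance $2$ of $\mathcal M$, the sectional curvatures lie in $[-1,1]$ and the injectivity radius is at least $1$. On $\mathcal M$, $\mathrm{Ric}\ge-K$ with $0\le K\le d$. Moreover, $\mathcal M$ is an increasing union of smooth open sets $\Omega_j$ whose outer normal $\mathbf n$ and second fundamental form $\mathrm{II}=\nabla\mathbf n$ satisfy $\langle V,\mathbf n\rangle\le-\theta$ and $\mathrm{II}\ge-\kappa$, with $0\le\kappa\le2/\theta$.

There is no upper bound on $\mathrm{II}$, so corners are allowed. The boundary may be empty, in which case $V=0$, $\theta=1$ and $\kappa=0$. The sampler does not use $V$.

**Proposition 5.** *Let $\mathcal M$ be given by (1) with smooth $f_i$. Suppose that the bounds on $\mathcal N$, $|V|$ and $\nabla V$ above hold, and that*
$$\langle V,\nabla f_i\rangle\le-2\theta|\nabla f_i|<0,\qquad\nabla^2f_i\ge-|\nabla f_i|\,\mathrm{Id}\qquad\text{on }\overline{\mathcal M}\cap\{f_i=0\}.$$
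*Then H1 and H2 hold with $\kappa=2/\theta$, and with $\kappa=0$ if the $f_i$ are convex.*

Suppose that at each boundary point some direction has a strictly negative derivative for every active constraint. This is the Mangasarian–Fromovitz condition. A partition of unity then gives $V$ and $\theta$, and the remaining bounds hold after multiplying the metric by a large constant. For convex constraints in $\mathbb R^d$ with $B(0,r)\subset\mathcal M\subset B(0,1)$, the field $V=-x/\sqrt{1+|x|^2}$ gives $\theta=r/3$.

### 3.3 Rough constraints

H2 excludes re-entrant corners, such as those of a country border. For these, regularity of the network can replace regularity of the geometry.

Let $\rho_k$ be the density of the noising chain after $k$ steps, with $\rho_0$ the data density, and assume that $\sqrt{\rho_k}\in H^1(\mathcal M)$ for $k<N$. Let $\hat s_k$ be locally Lipschitz with $|\hat s_k|\le\hat A$ and $|\nabla\hat s_k|\le\hat A^2$. Draw $Y_N\sim\mu$ and $Y_k\sim R_{\hat s_k}(Y_{k+1},\cdot)$. Put $T=N\gamma$ and
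$$\varepsilon_{\rm tr}^2=\gamma\sum_{k<N}\|\hat s_k-\nabla\log\rho_k\|^2_{L^2(\rho_k)}.$$
For networks that vanish at the boundary, this is the quantity minimised by implicit score matching on Metropolis samples.

**Theorem 6.** *(a) Assume only H1, and let $\hat A\ge d/\theta^2$. Then*
$$\mathrm{TV}(\mathrm{Law}(Y_0),\rho_0)\le\mathrm{TV}(\mu,\rho_N)+C\sqrt d\,\theta^{-1}\varepsilon_{\rm tr}+C\theta^{-3}\sqrt T\,(d\hat A^2)^{3/4}\gamma^{1/4}.$$

*(b) Let $\mathcal M$ be any open subset of any complete manifold. Suppose that $\hat s_k$ tends to zero at $\partial\mathcal M$, and that both chains accept a step only if its whole geodesic lies in $\mathcal M$. Then*
$$\mathrm{TV}(\mathrm{Law}(Y_0),\rho_0)\le\mathrm{TV}(\mu,\rho_N)+C\varepsilon_{\rm tr}+Cd\hat A^2\sqrt{T\gamma}.$$

This theorem applies to a given trained network. It does not assert that a small $\varepsilon_{\rm tr}$ can be reached with moderate $\hat A$ on every set.

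## 4 Related work on convergence of diffusion models

In $\mathbb R^d$, Conforti et al. (2025) bound the discretisation error by the dissipation of Fisher information, and Theorem 3 follows this principle. F. Chen et al. (2026) obtain a polylogarithmic dependence on the accuracy with a different Euclidean sampler. On closed manifolds, Xu et al. (2026) assume bounds on two derivatives of the curvature and a pointwise bound on the score estimate. We need neither. For reflected models, Holk et al. (2026) give statistical rates on the cube in continuous time.

Bubeck et al. (2018) give polynomial bounds for projected Langevin sampling on convex bodies. Diaconis et al. (2011) study the spectrum and mixing of Metropolis chains on Lipschitz domains in fixed dimension. Casteras et al. (2025) bound the short-time growth of Fisher information on smooth non-convex domains.

Several of our tools have earlier forms. Transversal fields and smooth exhaustions are classical (Grisvard, 1985). Inequality (5) with $q=1$ appears in Winkler (2012); see also Gianazza et al. (2009). Ishida et al. (2014) absorb non-convex boundary terms with a trace inequality. Lemma 8 extends Hellinger subadditivity (Jayram, 2009) to approximate marginals, with a conclusion in total variation. Inequality (15) is the Markov type argument of Ball (1992) applied to vector fields. Using reversibility to cancel a singular drift goes back to Lyons and Zheng (1988).

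## 5 Conclusion

We have shown that, given a sample from the prior, a membership test and an $L^2$-accurate score suffice for polynomial-time generative modelling on constrained manifolds, including non-convex ones with corners. Up to a factor for negative curvature, the number of score evaluations is nearly linear in the dimension. We do not expect the exponent $1/4$ or the number of membership tests to be optimal. Whether Theorem 1 holds under H1 alone remains open.

---

# Supplementary material

## A Overview

Appendix B collects the geometric estimates and proves Proposition 5. Appendix C proves Proposition 4, and Appendix D the stability lemma. Appendix E analyses one Metropolis step and proves Theorem 1 and Corollary 2. Theorems 3 and 6 are proved in Appendices F and G.

## B Properties of the boundary layer

For a unit vector $\xi\in\mathrm T_x\mathcal N$, let $x_t=\exp_x(t\xi)$, with velocity $\xi_t$. Write $\mathbb E_\xi$ for the uniform average over $\xi$. Liouville's theorem says that $(x,\xi)\mapsto(x_t,\xi_t)$ preserves $dx\,\mathbb E_\xi$.

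Let $\mathcal M_\ell=\{x\in\mathcal M:\mathrm{dist}(x,\mathcal N\setminus\mathcal M)<\ell\}$. The map $\Phi_a$ is $e^a$-Lipschitz and its Jacobian lies in $[e^{-da},e^{da}]$. Inequalities for Sobolev functions are proved for functions smooth inside $\mathcal M$ and extend by density.

**Lemma 7.** *Assume H1, and let $G\ge0$.*

*(a) If $G\in W^{1,1}(\mathcal M)$ and $\ell\le\theta$, then $\int_{\mathcal M_\ell}G\le\frac\ell\theta(d\|G\|_1+\|\nabla G\|_1)$.*

*(b) Let $0<a\le1/d$ and $0\le r\le\theta a/3$. For $x,x_r\in\mathcal M$, let $\Gamma$ be the path that follows the flow from $x$ to $\Phi_ax$, then the curve $(\Phi_ax_t)_{t\le r}$, then the flow backwards to $x_r$. This path lies in $\mathcal M$ and has length at most $3a$. For $j\ge1$,*
$$\int_{\mathcal M}\mathbb E_\xi\Big[\mathbf 1_{\mathcal M}(x_r)\Big(\int_\Gamma G\Big)^j\Big]dx\le3(3a)^j\int_{\mathcal M}G^j.$$

*Proof.* (a) With $a=\ell/\theta$ we have $\Phi_a\mathcal M\subset\mathcal M\setminus\mathcal M_\ell$. Hence
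$$\int_{\mathcal M_\ell}G\le\int_{\mathcal M}G-\int_{\Phi_a\mathcal M}G=-\int_0^a\!\int_{\Phi_{a'}\mathcal M}\mathrm{div}(GV)\,da',$$
and $|\mathrm{div}(GV)|\le dG+|\nabla G|$.

(b) We have $\mathrm{dist}(\Phi_ax_t,\Phi_ax)\le er<\theta a$, so $\Gamma\subset\mathcal M$ by H1. Moreover,
$$\int_\Gamma G\le\int_0^a\big(G(\Phi_{a'}x)+G(\Phi_{a'}x_r)\big)da'+3\int_0^rG(\Phi_ax_t)\,dt,$$
with total weight $2a+3r\le3a$. Apply Jensen's inequality, Liouville's theorem and $e^{da}\le3$. ∎

**Proof of Proposition 5.** Fix $x\in\mathcal M$, and consider the Lipschitz function $r(a)=\mathrm{dist}(\Phi_ax,\mathcal N\setminus\mathcal M)$. At a point of differentiability with $r>0$, let $\sigma$ be a shortest unit-speed geodesic from $\Phi_ax$ to the complement. It ends at a boundary point $z$ with $f_i(z)=0$ for some $i$.

The ball of radius $r$ about $\Phi_ax$ lies in $\{f_i<0\}$, so $\nabla f_i(z)$ is a positive multiple of $\dot\sigma(r)$. The first variation formula gives
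$$r'=-\langle V,\dot\sigma(0)\rangle\ge-\langle V,\dot\sigma(r)\rangle-r\ge2\theta-r.$$
Hence $r(a)\ge2\theta(1-e^{-a})\ge\theta a$ on $[0,1]$, which is H1.

For H2, let $F_j=j^{-1}(\sum_ie^{jf_i}-1)$. The sets $\Omega_j=\{F_j<0\}$ increase to $\mathcal M$. On $\partial\Omega_j$ the weights $w_i=e^{jf_i}$ sum to one, and
$$\nabla F_j=\textstyle\sum_iw_i\nabla f_i,\qquad\nabla^2F_j\ge\sum_iw_i\nabla^2f_i.$$
Indices with $f_i\le-j^{-1/2}$ have total weight $o(1)$. By compactness, the others satisfy the hypotheses up to a uniform $o(1)$, and their gradients are bounded away from zero. With $m=\sum_iw_i|\nabla f_i|$ and $j$ large, we get
$$\langle V,\nabla F_j\rangle\le-\theta m,\qquad\theta m\le|\nabla F_j|\le m,\qquad\nabla^2F_j\ge-2m.$$
So $\partial\Omega_j$ is smooth, $\langle V,\mathbf n\rangle\le-\theta$ and $\mathrm{II}\ge-2/\theta$. If the $f_i$ are convex, so is $F_j$. ∎

## C Control of the moments of the score

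We prove Proposition 4.

**Reduction to smooth sets.** By H1, $\mathcal M$ is a Lipschitz domain, so $p_t$ is bounded for $t>0$. It is positive and smooth inside $\mathcal M$. Fix $0<t_\circ\le\min(t,\delta)/4$. Start the Neumann heat flow on $\Omega_j$ at time $t_\circ$ from the normalised restriction of $p_{t_\circ}$.

These solutions are uniformly bounded and have uniformly bounded space-time Dirichlet energy. Any weak limit solves the weak Neumann problem on $\mathcal M$, so it equals $p$. By interior parabolic regularity, the convergence is locally smooth. By Fatou's lemma, it suffices to prove the estimates on $\Omega=\Omega_j$. There, $p$ is smooth and positive up to the boundary after time $t_\circ$.

**Part (a).** Let $I_q=\int p|s|^{2q}$ and $J_q=\int p|s|^{2q-2}|\nabla s|^2$, so that $J_1=J$. For $z=|s|^2$, Bochner's formula and the Neumann condition give
$$\partial_tz=\tfrac12\Delta z+\langle s,\nabla z\rangle-|\nabla s|^2-\mathrm{Ric}(s,s),\qquad\partial_{\mathbf n}z=-2\,\mathrm{II}(s,s).$$
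Differentiate $\int pz^q$ and integrate by parts. The terms in $\langle s,\nabla z\rangle$ cancel and the term in $|\nabla z|^2$ is non-positive. Therefore
$$\tfrac1qI_q'\le-J_q+KI_q+\kappa\int_{\partial\Omega}p|s|^{2q}.\tag{4}$$

Since $\langle s,\mathbf n\rangle=0$, we also have $I_{q+1}=-\int p\,\mathrm{div}(|s|^{2q}s)\le(\sqrt d+2q)\sqrt{J_qI_{q+1}}$. Thus
$$I_{q+1}\le9q^2dJ_q.\tag{5}$$
The divergence theorem for $p|s|^{2q}V$, followed by (5), gives
$$\theta\int_{\partial\Omega}p|s|^{2q}\le dI_q+\sqrt{I_qI_{q+1}}+2q\sqrt{I_qJ_q}\le dI_q+5q\sqrt{dI_qJ_q}.$$
Substituting in (4) and using Young's inequality,
$$\tfrac1qI_q'\le-\tfrac12J_q+13q^2\Lambda I_q.\tag{6}$$

Let $m=I_q^{1/q}$. By (5), (6) and $I_{q+1}\ge mI_q$, we have $m'\le-m^2/(18q^2d)+13q^2\Lambda m$. The function $18q^2d\big((t-t_\circ)^{-1}+13q^2\Lambda\big)$ is a supersolution that starts at $+\infty$. This proves (a).

**Part (b).** Let $W=\int ph^2$. Both $p$ and $\Delta p$ solve the Neumann heat equation, so $W'=-\int p|\nabla h|^2$. Also
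$$W=-\int p\langle s,\nabla h\rangle\le\sqrt{-I_1W'}.$$
Hence $(1/W)'\ge1/I_1$ while $W>0$. Integrating over $[t/2,t]$ gives $W(t)\le Cd\,\omega(t)/t$. Finally, $\int_t^\infty\!\int p|\nabla h|^2\le W(t)$.

**Part (c).** Direct differentiation gives $-I_1'=W-\frac12\int ph|s|^2\le W+\sqrt{WI_2}$. By (6), $J\le-2I_1'+26\Lambda I_1$, and the pointwise bound follows from (a) and (b). Dividing this inequality by $\omega$ and integrating by parts,
$$\int_\delta^T\frac J\omega\le\frac{2I_1(\delta)}{\omega(\delta)}+\int_\delta^T\Big(\frac{2I_1}{t^2\omega^2}+\frac{26\Lambda I_1}\omega\Big)dt\le CdL.\qquad∎$$

## D A stability lemma

**Lemma 8.** *Let $R_1,\dots,R_n$ be Markov kernels between successive measurable spaces. Let $\Pi_k$ be probability measures on the corresponding pairs, with first marginal $\mu_k$ and second marginal $\nu_k$. Suppose that $\mathsf H^2(\Pi_k,\chi_k\otimes R_k)\le\beta_k$ for some probability measures $\chi_k$. Put $\alpha=\sum_{k<n}\mathrm{TV}(\nu_k,\mu_{k+1})$ and $\beta=\sum_k\beta_k$. Then*
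$$\mathrm{TV}(\mu_1R_1\cdots R_n,\nu_n)\le\alpha+9\sqrt\beta.$$

*Proof.* We may assume that $\alpha\le1$ and $\sqrt\beta\le1/9$. Let $\Pi_k'=\mu_k\otimes R_k$. By data processing, $\mathsf H(\mu_k,\chi_k)\le\sqrt{\beta_k}$, so $\mathsf H(\Pi_k,\Pi'_k)\le2\sqrt{\beta_k}$. Writing $\Pi-\Pi'=2\sqrt{\Pi'}(\sqrt\Pi-\sqrt{\Pi'})+(\sqrt\Pi-\sqrt{\Pi'})^2$, we obtain, for $|\varphi|\le1$,
$$|\Pi_k\varphi-\Pi_k'\varphi|\le4\sqrt{\beta_k\,\Pi_k'(\varphi^2)}+4\beta_k.$$

Let $\psi_n$ be an indicator function. Define $\psi_{k-1}=R_k\psi_k$, $\sigma_k^2=\mu_k\big(R_k(\psi_k^2)-\psi_{k-1}^2\big)$ and $\sigma^2=\sum_k\sigma_k^2$. Apply the last inequality to $\varphi(x,y)=\psi(y)-R_k\psi(x)$, first with $\psi=\psi_k$ and then with $\psi=\psi_k^2$. Squaring is $2$-Lipschitz on $[0,1]$, so
$$|\nu_k\psi_k-\mu_k\psi_{k-1}|\le4\sqrt{\beta_k}\,\sigma_k+4\beta_k,\qquad|\nu_k(\psi_k^2)-\mu_kR_k(\psi_k^2)|\le8\sqrt{\beta_k}\,\sigma_k+4\beta_k.$$
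Summing the second bound and telescoping gives $\sigma^2\le1+\alpha+4\beta+8\sqrt\beta\,\sigma$, so $\sigma\le2$. Summing the first gives $|\nu_n\psi_n-\mu_1\psi_0|\le\alpha+8\sqrt\beta+4\beta\le\alpha+9\sqrt\beta$. ∎

## E Convergence of the Metropolis sampler

We condition on the length $r=|v|$ of the proposal. Under $\mathfrak m$, we have $\mathbb E r^2=d\gamma$ and $\mathbb E r^j\le C(d\gamma)^{j/2}$ for $0\le j\le8$.

For $r\le\theta^2/(11d)$ we use the path $\Gamma$ of Lemma 7 with $a=3r/\theta$. If $x\in\mathcal M_{2r}$, this path stays in $\mathcal M'=\mathcal M_{11r/\theta}$, to which Lemma 7(a) applies.

### E.1 Reversing one step

**Lemma 9.** *Let $p=u^2$ be a probability density with $0\le u\in H^1(\mathcal M)$. Let $b$ be a vector field with $g=ub/2\in H^1$. Let $\Pi$ be the law of $(X_1,X_0)$, where $X_0\sim p$ and $X_1\sim P(X_0,\cdot)$. Put*
$$\mathcal R=\int\big(u(y(x,v))-u(x)-\langle g(x),v\rangle\big)^2d\mathfrak m.$$
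*For every measurable field $\hat s$,*
$$\mathsf H(\Pi,p\otimes R_{\hat s})\le\sqrt{\mathcal R}+\tfrac\gamma4\|b\|^2_{L^4(p)}+\tfrac{\sqrt\gamma}2\|b-\hat s\|_{L^2(p)}.\tag{7}$$
*The value $\mathcal R(r)$ of the integral given $|v|=r$ is at most $8+2r^2\|g\|_2^2$. Under H1, for $r\le\theta^2/(11d)$,*
$$\mathcal R(r)\le C\Big[\frac{r^2}{\theta^2}\|\nabla u-g\|_2^2+\frac{r^3}{\theta^4}\big(d\|g\|_2^2+\|g\|_2\|\nabla g\|_2\big)+r^4\|\nabla g\|_2^2\Big].\tag{8}$$

*Proof.* Let $E_b=\exp(\langle b,v\rangle/2-\gamma|b|^2/4)$. Since $\Theta$ preserves $\mathfrak m$, the measures $\Pi$ and $p\otimes R_{\hat s}$ are the images under $(x,v)\mapsto(x,y)$ of $u(y)^2\mathfrak m$ and $u(x)^2E_{\hat s}^2\,\mathfrak m$. With $z=\gamma|b|^2$, Gaussian integration gives
$$\mathbb E\big(E_b-1-\tfrac12\langle b,v\rangle\big)^2=2+\tfrac z4-2e^{-z/8}\big(1+\tfrac z4\big)\le\tfrac{z^2}{16},\qquad\mathbb E(E_b-E_{\hat s})^2\le\tfrac\gamma4|b-\hat s|^2.\tag{9}$$
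The triangle inequality in $L^2(\mathfrak m)$ proves (7). The crude bound on $\mathcal R(r)$ follows from $\|u\|_2=1$.

If the geodesic stays in $\mathcal M$, then
$$u(x_r)-u(x)-r\langle g(x),\xi\rangle=\int_0^r\Big(\langle\nabla u-g,\xi_t\rangle+(r-t)\langle\nabla_{\xi_t}g,\xi_t\rangle\Big)dt.$$
By Cauchy–Schwarz and Liouville's theorem, such pairs contribute at most
$$\tfrac2d\big(r^2\|\nabla u-g\|_2^2+r^4\|\nabla g\|_2^2\big).\tag{10}$$
All other pairs have $x\in\mathcal M_{2r}$. By Lemma 7(b), they contribute at most $C\theta^{-2}r^2\int_{\mathcal M'}(|\nabla u|^2+|g|^2)$. Use $|\nabla u|^2\le2|\nabla u-g|^2+2|g|^2$, and apply Lemma 7(a) to $|g|^2$. ∎

For the rest of this appendix, assume H1 and H2 and put $\zeta=dA^2\gamma$. For $t\ge\delta$ we have $d\,\omega(t)\le7A^2$. Let $u_t=\sqrt{p_t}$ and $D(t)=A^3+\|\nabla\Delta p_t\|_1$. We have
$$\nabla^2p=p(\nabla s+s\otimes s),\qquad\nabla^2u=u(\tfrac12\nabla s+\tfrac14s\otimes s),\qquad\nabla\Delta p=p(\nabla h+hs).$$
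So Proposition 4 and $TA^2\ge1$ yield
$$\|s_t\|_{L^4(p_t)}\le CA,\qquad\|\nabla^2u_t\|_2^2+\int\frac{|\nabla^2p_t|^2}{p_t}\le CA^4,\qquad\int_\delta^{2T}D\le CTA^3.\tag{11}$$

Apply Lemma 9 with $b=s_t$, so that $g=\nabla u_t$. If $Ar\le1/11$, then $r\le\theta^2/(11d)$ and (8) applies. Otherwise we use the crude bound. In both cases $\mathcal R(r)\le C\theta^{-4}(Ar)^3$, so
$$\mathcal R\le C\theta^{-4}\zeta^{3/2}.\tag{12}$$

### E.2 Consistency of the noising step

**Lemma 10.** *For $t\ge\delta$,*
$$\|Pp_t-p_{t+\gamma}\|_1\le C\theta^{-3}\zeta^{5/4}+C\theta^{-1}\sqrt{d\gamma}\int_t^{t+\gamma}D.$$

*Proof.* Let $P^{(r)}$ be the noising kernel conditioned on $|v|=r$, and write $p=p_t$. We first show that, for almost every $r$,
$$\Big\|P^{(r)}p-p-\frac{r^2}{2d}\Delta p\Big\|_1\le C\theta^{-3}(Ar)^{5/2}+\frac{r^3}dD(t).\tag{13}$$
If $Ar>1/11$, the left side is at most $2+C(Ar)^2$, which suffices. So assume that $Ar\le1/11$.

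*The flux identity.* Define
$$F_r(x)=\mathbb E_\xi\big[\mathbf 1_{\mathcal M}(x_r)\langle\nabla p(x_r),\xi_r\rangle\big],\qquad G_r(x)=\int_0^r(\ell/r)^{d-1}\,\mathbb E_\xi\big[(\mathbf 1_{\mathcal M}\Delta p)(x_\ell)\big]d\ell.$$
Test (2) against radial functions about $x$. This shows that, for almost every $r$, the flux of $\nabla p$ through $\partial B(x,r)\cap\mathcal M$ equals $\int_{B(x,r)\cap\mathcal M}\Delta p$. No term from $\partial\mathcal M$ appears.

In polar coordinates, this says that $F_r=G_r$ once the Jacobian of $\exp_x$ is inserted in both averages. By Rauch's comparison theorem, that Jacobian is within $dr^2$ of one. Hence, by Liouville's theorem,
$$\|F_r-G_r\|_1\le dr^2\|\nabla p\|_1+r^3\|\Delta p\|_1\le CA^3r^2.$$

*Away from the boundary.* For $x\notin\mathcal M_{2r}$, we have $P^{(r)}p-p=\int_0^rF_\ell\,d\ell$. On this set, $G_\ell-\frac\ell d\Delta p$ has $L^1$ norm at most $\frac{\ell^2}d\|\nabla\Delta p\|_1$. The contribution to (13) is therefore at most $C(Ar)^3+r^3D/d$.

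*Near the boundary.* For $x\in\mathcal M_{2r}$, let $\phi=\frac12\mathrm{dist}(x,\cdot)^2$ and $\psi=p-\langle\nabla p,\nabla\phi\rangle$. Then
$$P^{(r)}p(x)-p(x)=rF_r(x)+\mathbb E_\xi\big[\mathbf 1_{\mathcal M}(x_r)(\psi(x_r)-\psi(x))\big].$$
We have $\nabla\psi=(\mathrm{Id}-\nabla^2\phi)\nabla p-\nabla^2p\,\nabla\phi$. Within unit distance of $x$, Hessian comparison gives $\|\mathrm{Id}-\nabla^2\phi\|_{\rm op}\le\mathrm{dist}(x,\cdot)^2$. Thus, on $\Gamma$,
$$|\nabla\psi|\le(9r/\theta)^2|\nabla p|+(9r/\theta)|\nabla^2p|.$$
Apply Lemma 7(b) to this bound. The terms $rG_r$ and $\frac{r^2}{2d}\Delta p$ have $L^1(\mathcal M_{2r})$ norm at most $r^2\int_{\mathcal M'}|\nabla^2p|$. So the layer contributes at most
$$C\theta^{-2}r^2\int_{\mathcal M'}|\nabla^2p|+C\theta^{-3}(Ar)^3.$$
By Lemma 7(a), $\int_{\mathcal M'}p\le CAr/\theta^2$. By Cauchy–Schwarz and (11), $\int_{\mathcal M'}|\nabla^2p|\le CA^2\sqrt{Ar}/\theta$. This proves (13).

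*Integration in time.* The heat equation gives
$$Pp_t-p_{t+\gamma}=\frac1\gamma\int_t^{t+\gamma}\Big[\big(P-\mathrm{Id}-\tfrac\gamma2\Delta\big)p_{t'}-(P-\mathrm{Id})(p_{t'}-p_t)\Big]dt'.$$
Averaging (13) over $r$ bounds the first term. The second has norm at most $\int_t^{t+\gamma}\|(P-\mathrm{Id})\Delta p_{t'}\|_1dt'$. Finally, $\|(P^{(r)}-\mathrm{Id})\Delta p\|_1\le C\theta^{-1}rD$. This follows from Lemma 7(b) if $Ar\le1/11$, and from $\|\Delta p\|_1\le CA^2$ otherwise. ∎

### E.3 Proofs of Theorem 1 and Corollary 2

**Proof of Theorem 1.** The last term of the theorem is $C\mathcal E$, where $\mathcal E=\theta^{-3}TdA^2\zeta^{1/4}$. Since $TA^2\ge1$, we may assume that $\zeta\le1$.

We apply Lemma 8 to the steps $k=N,\dots,1$, in this order. To step $k$ we attach the law of $(X_1,X_0)$ with $X_0\sim p_{t_k}$, whose marginals are $Pp_{t_k}$ and $p_{t_k}$. By Lemma 10 and (11),
$$\alpha\le\sum_{k=1}^N\|Pp_{t_k}-p_{t_k+\gamma}\|_1\le C\mathcal E.$$
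By (7), (11), (12) and Minkowski's inequality,
$$\sqrt\beta\le\tfrac12\varepsilon_{\rm sc}+C(N\theta^{-4}\zeta^{3/2})^{1/2}\le\tfrac12\varepsilon_{\rm sc}+C\mathcal E.$$
So the sampler started from $Pp_T$ ends within $5\varepsilon_{\rm sc}+C\mathcal E$ of $p_{\delta+\gamma}$.

Since $\|p_{t+\gamma}-p_t\|_1\le C\gamma A^2\le C\mathcal E$, replacing these two laws by $p_T$ and $p_\delta$ costs $C\mathcal E$. Starting from $\mu$ adds at most $\mathrm{TV}(\mu,p_T)$. ∎

**Proof of Corollary 2.** Let $w=p_\delta^{1/(2d)}$. Then $\|w\|_{2d}=1$, and Proposition 4(a) gives $\|\nabla w\|_{2d}\le CdA$.

On a Euclidean ball $B$ of radius $r$, average $\nabla w$ along the segments from a given point to all points of $B$. Hölder's inequality gives
$$|w-\mathrm{avg}_Bw|\le2r|B|^{-1/(2d)}\|\nabla w\|_{2d}\int_0^1t^{-1/2}dt.$$
Using normal coordinates, the oscillation of $w$ on a geodesic ball in $\mathcal M$ of radius $r\le1$ is thus at most $Cd^{1/4}\sqrt r\,\|\nabla w\|_{2d}$.

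Apply this to the overlapping balls $B(\Phi_{a_j}x,\theta a_j)$ with $a_j=(1-\theta/2)^j$, $j\ge0$. On the first ball, $\inf w\le Cd^{1/4}\theta^{-1/2}$. Summing gives $w(x)\le CA^3$, so $\|p_\delta\|_\infty\le(2A)^{Cd}$. By the spectral gap,
$$\mathrm{TV}(p_T,\pi)\le\big(\mathrm{vol}\,\mathcal M\,\|p_\delta\|_\infty\big)^{1/2}e^{-\lambda_1(T-\delta)/2}\le\varepsilon/2.$$
The choice of $N$ makes $C\mathcal E\le\varepsilon/2$.

For $1$-Lipschitz $\psi$, (2) gives $|\frac{\mathrm d}{\mathrm dt}\int\psi p_t|\le\|s_t\|_{L^2(p_t)}\le C\sqrt{d\,\omega(t)}$. Integrating over $(0,\delta)$ gives the Wasserstein bound. ∎

## F Reusing score evaluations

We prove Theorem 3. Set
$$q=\lceil C_1\log(2dL/\varepsilon)\rceil,\qquad\eta=\frac{c_1\varepsilon^2}{dLq^5}.$$
We choose $c_1$ small, then $C_1$ large, and then the exponent in $\gamma\le Q^{-C}$ large. Call a quantity *negligible* if it is at most $Ce^{-q}+Q^C\gamma^{1/4}$. Here the coefficient of $e^{-q}$ does not depend on $C_1$, and the power of $Q$ does not depend on the last choice.

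Starting from $\delta$, cut the grid into blocks $[t_-,t_+]$, each as long as possible subject to $\tau=t_+-t_-\le\eta/\omega(t_-)$. Let $\mathcal K$ index their upper ends. We have $\gamma\le\eta/(2\omega(\delta))$, and $\omega$ varies by a factor at most two on a block. So every block but the last has $\int\omega\ge\eta/4$. The number of blocks is therefore $n\le5L/\eta$, as claimed. We now fix a block.

### F.1 A reference sampler

By Proposition 4(a), we can take $B^2=Cq^4d\,\omega(t_-)$ with $B\ge e\|s_t\|_{L^{2q}(p_t)}$ on the block. Let $\bar s_t$ be the projection of $s_t$ onto the ball of radius $B$ in each tangent space. Then
$$q\tau B^2\le\tfrac14,\qquad\|s_t-\bar s_t\|^2_{L^2(p_t)}\le B^2e^{-2q},\qquad|\nabla\bar s_t|\le|\nabla s_t|.$$

The *reference sampler* starts from $Y_+\sim p_{t_+}$ and uses the drift $\bar s_{t_k}(Y_k)$ at every step. By Theorem 1 on $[t_k,t_+]$, the law of $Y_k$ is at negligible distance from $p_{t_k}$.

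Choose $t^*$ in the block with $\tau J(t^*)\le\int_{t_-}^{t_+}J$. Write $p,u,s,\bar s$ for the quantities at time $t^*$. Let $/\!/$ denote parallel transport along the accepted steps, and define
$$\mathcal A=\gamma\sum_k|\bar s(Y_k)-/\!/\bar s(Y_+)|^2\le4\tau B^2\le1.$$

Start Algorithm 1 on this block from $p_{t_+}$ as well. Its proposals differ from those of the reference sampler only in their conditional means. So the relative entropy of the reference proposal sequence with respect to that of Algorithm 1 is
$$\frac\gamma2\sum_k\mathbb E|\bar s_{t_k}(Y_k)-/\!/\hat s_{t_+}(Y_+)|^2.$$
Up to a negligible term, this is at most
$$C\tau\|\hat s_{t_+}-s_{t_+}\|^2_{L^2(p_{t_+})}+C\tau\sup_t\|\bar s_t-\bar s\|^2_{L^2(p_t)}+C\,\mathbb E\mathcal A.\tag{14}$$

### F.2 Variation in time

We have $\partial_tu_t=u_th_t/4$ and $\partial_ts_t=\nabla h_t/2$. By Proposition 4(b), the function $U=\int_{t_-}^{t_+}|\partial_tu_t|\,dt$ satisfies $\|U\|_2^2\le Cd\eta^2$. In particular, $\mathsf H^2(p_{t_+},p)\le Cd\eta^2$.

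Fix $t$ in the block. Where $u_t>2U$, we have $u_{t'}\ge u_t/2$ for all $t'$ in the block, so
$$u_t|\bar s_t-\bar s|\le\int_{t_-}^{t_+}u_{t'}|\nabla h_{t'}|\,dt'.$$
Elsewhere, $u_t|\bar s_t-\bar s|\le4BU$. By Proposition 4(b) and $\tau B^2\le1$, the middle term of (14) is at most $Cd\eta^2$.

### F.3 Reduction to a reversible chain

Let $\mathbb E'$ refer to the sampler with drift $\bar s/2$, started from $p$. Since $0\le\mathcal A\le1$, changing the initial law from $p_{t_+}$ to $p$ costs a factor $2$ and an additive $2\mathsf H^2(p_{t_+},p)$.

The two drifts differ by at most $2B$, so their likelihood ratio has $L^q$ norm at most $e^{2q\tau B^2}\le e^{1/2}$. Hölder's inequality and $z^{1-1/q}\le e(z+e^{-q})$ give
$$\mathbb E\mathcal A\le C\big(\mathbb E'\mathcal A+d\eta^2+e^{-q}\big).$$

Let $\Sigma=p(x)dx\otimes\mathrm N(\gamma s(x)/2,\gamma\,\mathrm{Id})$. By (9), (11) and (12),
$$\sqrt{d\Sigma/d\mathfrak m}=\tfrac12\big(u(x)+u(y)\big)+\mathrm{err},\qquad\|\mathrm{err}\|^2_{L^2(\mathfrak m)}\le Q^C\gamma^{3/2}.$$
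The main term is $\Theta$-invariant. So $\tilde\Sigma=\frac12(\Sigma+\Theta_\#\Sigma)$ satisfies $\mathsf H^2(\Sigma,\tilde\Sigma)\le Q^C\gamma^{3/2}$.

Let $\tilde p$ be the first marginal of $\tilde\Sigma$. Define a chain $Z$ that starts from $\tilde p$, draws $v$ from $\tilde\Sigma(\cdot\,|\,x)$ and moves to $y(x,v)$. It is stationary and reversible.

Apply Lemma 8 on the spaces of partial histories, consisting of the initial point and the proposals so far. Take the measures $\Pi_k$ from $Z$ and the kernels from the sampler with drift $\bar s/2$. Then $\alpha=0$ and, by stationarity, $\beta_k\le Q^C\gamma^{3/2}+C\gamma B^2e^{-2q}$. There are $\tau/\gamma$ steps, and $\mathrm{TV}(p,\tilde p)\le Q^C\gamma^{3/4}$. Hence $\mathbb E'\mathcal A$ differs negligibly from the expectation $\tilde{\mathbb E}\mathcal A$ along $Z$.

For a bounded vector field $S$, let $\mathrm DS(x,v)=|S(y)-/\!/S(x)|$. This function is $\Theta$-invariant. The operator $\mathbf PS(x)=\tilde{\mathbb E}[/\!/^{-1}S(Z_1)\,|\,Z_0=x]$ is a self-adjoint contraction on vector fields in $L^2(\tilde p)$. Since $1-\lambda^j\le j(1-\lambda)$ on $[-1,1]$,
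$$\tilde{\mathbb E}|S(Z_j)-/\!/S(Z_0)|^2=2\langle S,(\mathrm{Id}-\mathbf P^j)S\rangle\le j\int(\mathrm DS)^2d\Sigma.\tag{15}$$

### F.4 One-step increments

An accepted geodesic may leave $\mathcal M$ before returning, so we apply (15) to a shifted copy of $\bar s$. Let $a=\gamma^{1/3}$. Define $S(x)$ by parallel transporting $\bar s(\Phi_ax)$ back to $x$ along the flow line. Then $|S|\le B$. The expansion of $\sqrt{d\Sigma/d\mathfrak m}$ and $\Theta$-invariance give
$$\int(\mathrm DS)^2d\Sigma\le2\int u(x)^2(\mathrm DS)^2d\mathfrak m+Q^C\gamma^{3/2}.$$

Rejected steps contribute nothing. Proposals with $r>\theta a/3$ have probability at most $Q^C\gamma^{4/3}$, by the eighth moment bound. For the others, let $\Gamma$ be the path of Lemma 7(b) with this value of $a$. There are two cases.

*Case 1: $\min_\Gamma u<u(x)/4$.* Then $\sqrt{u(x)}\le2\int_\Gamma|\nabla\sqrt u|$. We have $|\nabla\sqrt u|^4=p|s|^4/256$. By Lemma 7(b) with $j=4$, this event has $u^2\mathfrak m$-measure at most $Ca^4A^4\le Q^C\gamma^{4/3}$.

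*Case 2: $\min_\Gamma u\ge u(x)/4$.* Put $z_t=\Phi_ax_t$. The path $\Gamma$ and the geodesic bound the surface $(a',t)\mapsto\Phi_{a'}x_t$, of area at most $3ar$. By the sectional curvature bound, parallel transport along the two paths differs by at most $Car$ in operator norm. Hence
$$u(x)\,\mathrm DS\le4\int_0^ru(z_t)|\nabla_{\dot z_t}\bar s|\,dt+CarB\,u(x).$$
Here $\dot z_t$ is the image of $\xi_t$ under the differential of $\Phi_a$, whose norm is at most $3$. By Liouville's theorem, $\xi_t$ is uniform given $x_t$. So the square of the first term integrates to at most $Cr^2J(t^*)/d$.

Averaging over $r$ and combining the cases,
$$\int(\mathrm DS)^2d\Sigma\le C\gamma J(t^*)+Q^C\gamma^{4/3}.$$
The same two cases, applied to the flow line alone, give
$$\|S-\bar s\|^2_{L^2(p)}\le Ca^2J(t^*)+Ca^4A^4B^2\le Q^C\gamma^{2/3}.$$
The final bound also holds under $\tilde p$. Summing (15) over the block, we conclude that $\tilde{\mathbb E}\mathcal A\le C\tau^2J(t^*)$ up to a negligible term.

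### F.5 Conclusion of the proof

Apply Lemma 8 with one kernel for each block of Algorithm 1, and with $\Pi_k$ the law of the endpoints of the reference sampler. Then $\alpha$ is a sum of $n$ negligible terms.

By $\mathsf H^2\le\mathrm{KL}$, (14) and the estimates above, and up to $n$ negligible terms,
$$\beta\le C\varepsilon_{\rm sc}^2+Cnd\eta^2+C\sum_{\rm blocks}\tau\int_{t_-}^{t_+}J\le C\varepsilon_{\rm sc}^2+C\eta dL.$$
The last step uses $n\le5L/\eta$, the bound $\tau\le\eta/\omega(t)$ on each block, and Proposition 4(c).

We have $\eta dL\le c_1\varepsilon^2$. The choices of $C_1$ and $\gamma$ make the $n$ negligible terms sum to at most $c_1\varepsilon^2$. For $c_1$ small, this gives $\alpha+9\sqrt\beta\le C\varepsilon_{\rm sc}+\varepsilon$. Starting from $\mu$ instead of $p_T$ adds at most $\mathrm{TV}(\mu,p_T)$. ∎

## G Extension to rough constraints

We prove Theorem 6. Let $\zeta=d\hat A^2\gamma$. Both bounds are trivial if $\zeta>1$, so assume that $\zeta\le1$.

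Apply Lemma 8 to the laws of the consecutive pairs $(X_{k+1},X_k)$ of the noising chain. Their marginals match exactly, so $\alpha=0$.

To bound $\beta_k$, use Lemma 9 with $u=\sqrt{\rho_k}$ and $b=\hat s_k$. Put $e_k=\|\nabla u-g\|_2$, so that $4\gamma\sum_ke_k^2=\varepsilon_{\rm tr}^2$. We have
$$\|g\|_2\le\hat A,\qquad\|\nabla g\|_2\le2\hat A^2+\hat Ae_k,\qquad\gamma\|b\|^2_{L^4(\rho_k)}\le\zeta.$$

(a) Use (8) and Young's inequality when $\hat Ar\le1/11$, and the crude bound otherwise. This gives $\mathcal R(r)\le C\theta^{-2}r^2e_k^2+C\theta^{-6}(\hat Ar)^3$. Hence
$$\beta\le Cd\theta^{-2}\varepsilon_{\rm tr}^2+CN\theta^{-6}\zeta^{3/2}.$$

(b) The modified acceptance rule is invariant under reversing the geodesic. So $\Theta$ still preserves $\mathfrak m$, and (7) holds. Accepted pairs are bounded by (10). For a rejected pair, the geodesic reaches $\partial\mathcal M$, so $|\hat s_k(x)|\le\hat A^2r$, and these pairs contribute at most $(\hat Ar)^4$. Thus
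$$\mathcal R(r)\le\frac{Cr^2}d(1+\hat A^2r^2)e_k^2+C(\hat Ar)^4,\qquad\beta\le C\varepsilon_{\rm tr}^2+CN\zeta^2.$$

Substituting $N=T/\gamma$ gives both claims. ∎
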